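\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,times,natbib}
\def\P{{\rm P}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\eps{\epsilon}
\newcounter{example}
\newenvironment{example}{\refstepcounter{example}\par\medskip\noindent\textbf{Example~\theexample.} }{\par\medskip}

\title{A direct proof of third-order median unbiasedness\\ for modified score estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In regular continuous models, the median modified score of Kenne Pagui, Salvan and Sartori (2017) gives an estimator each of whose components falls below its true value with probability $1/2+O(n^{-3/2})$. We give a short proof of this result. The estimating equation is solved for the efficient score instead of the estimator, so that underestimation reduces to the efficient score lying below a polynomial threshold. The term of order $n^{-1}$ then vanishes by symmetry, and the term of order $n^{-1/2}$ follows from one Bartlett identity. The only distributional approximation used is the Edgeworth expansion for a sum. A single formula, valid for every smooth adjustment of order $O(1)$, covers both the profile and the joint version of the method.
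\end{abstract}

\noindent
\emph{Some key words:} Bartlett identity; Edgeworth expansion; Efficient score; Median bias; Modified score; Nuisance parameter.

\section{Introduction}

With $n$ units of information, the probability that a maximum likelihood estimator underestimates its target typically differs from $1/2$ by a term of order $n^{-1/2}$. Corrections that remove this term belong to the classical theory of higher-order efficiency \citep{pw1978,at1981}, and can also be obtained from the modified signed likelihood root \citep{ps1999}.

\citet{kss2017} achieve the correction by adjusting the score equation, as \citet{firth1993} did for mean bias. Their main result is that, in the continuous case, the estimator is third-order median unbiased: each component underestimates with probability $1/2+O(n^{-3/2})$. The estimator is also equivariant under componentwise reparameterizations. A matrix form of the adjustment is given in \citet{kss2020}.

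The original argument passes through an auxiliary estimator. Approximate cumulants of the profile score, the first taken from \citet{mt1990}, are inserted in an Edgeworth expansion for that nonlinear statistic. This centres an estimator based on the profile score. Stochastic expansions next show that the joint estimator is within $O_p(n^{-3/2})$ of it, and the delta method is invoked to transfer the centering. The transfer needs more than the size of the difference, as Example~\ref{ex2} shows. Recently, \citet{bkss2026} derived an explicit version of the estimator from the first three cumulants of the maximum likelihood estimator, again using a Cornish--Fisher expansion and the delta method.

We show that these stages can be dispensed with. The probability of underestimation depends only on the boundary between samples that underestimate and samples that overestimate. On that boundary the estimate equals the true value, and the estimating equation expresses the efficient score as a function of variables uncorrelated with it. It suffices to average this function under a normal law. No cumulants of the profile score or of an estimator are calculated, no expansion for the distribution of a nonlinear statistic is quoted, and no comparison of estimators is needed. All remainders are controlled in probability to order $n^{-3/2}$.

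The tools are classical. Locating the root by a fixed-point argument, and integrating a multivariate Edgeworth density over a curved region, are as in \citet{bg1978}. Cancellation by parity is familiar from \citet{bnh1988} and \citet{hall1992}. \citet{amari1985} describes tests through the boundaries of their critical regions, and \citet{kuch2021} bounds median bias through the sign of an estimating function. Our contribution is the short route that they provide to the result of \citet{kss2017}. Like that result, ours concerns the continuous case only.

\section{Median bias for a scalar parameter of interest}

\subsection{Models without nuisance parameters}

Let $\ell(\theta)$ be the log likelihood, $U(\theta)$ the score and $i(\theta)$ the Fisher information, of order $n$. Put $\eps=n^{-1/2}$. All dimensions are fixed. Polynomials and linear forms are understood to have bounded degree and nonrandom coefficients, which may depend on $n$ but remain bounded. The standard normal density on $\mathbb{R}^d$ is $\phi_d$, with $\phi=\phi_1$.

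We say that a random vector $Z\in\mathbb{R}^d$, with mean zero and identity covariance matrix, has an Edgeworth expansion if
\begin{equation}\label{edge}
\P(Z\in A)=\int_A\phi_d(z)\{1+\eps q_1(z)+\eps^2q_2(z)\}\,dz+O(\eps^3)
\end{equation}
for every sequence of Borel sets $A=A_n$ whose boundaries have $\eta$-neighbourhoods of standard normal measure $O(\eta)$, uniformly in $n$. Here $q_1$ and $q_2$ are the usual Edgeworth polynomials. Thus $\eps q_1=\sum_{j,k,l}E(Z_jZ_kZ_l)\,{\rm He}_{jkl}/6$ is an odd combination of Hermite polynomials, while $q_2$ is even and $\int q_2\phi_d=0$. The property is preserved by orthogonal transformations of $Z$.

Expansion (\ref{edge}) is the textbook result for sums \citep[Theorems 20.1 and 20.6, with $s=5$]{br1976}. It holds for the standardized sum of independent centred vectors $Y_1,\ldots,Y_n$ provided that the variables $|Y_j|^5$ are uniformly integrable, the average covariance matrix has eigenvalues bounded away from zero, and Cram\'er's condition
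$$
\limsup_{j\to\infty}\,\sup_{|\tau|>b}\,|E\exp({\rm i}\tau^\T Y_j)|<1
$$
holds for every $b>0$.

We use (\ref{edge}) through the following consequence, proved in the Appendix. Write $Z=(X,V)$ with $X$ scalar. Let $h=\eps h_1+\eps^2h_2+\eps^3h_3$, where the $h_j$ are polynomials on $\mathbb{R}^{d-1}$, $h_1$ is even and $h_2$ is odd. Then, with $N$ standard normal on $\mathbb{R}^{d-1}$,
\begin{equation}\label{threshold}
\P\{X\le h(V)\}=\frac12+\phi(0)\left\{\frac{E(X^3)}{6}+\eps\,Eh_1(N)\right\}+O(\eps^3)\,.
\end{equation}

For scalar $\theta$, the median modified score is $\tilde U=U+E(U^3)/(6i)$. Taking $d=1$, $X=U/i^{1/2}$ and the constant threshold $h=-E(X^3)/6$ in (\ref{threshold}) gives $\P\{\tilde U(\theta)\le0\}=1/2+O(n^{-3/2})$. This is also the probability of underestimation when $\tilde U$ has a single zero, at which it passes from positive to negative. Nuisance parameters will only make the threshold random.

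\subsection{Models with nuisance parameters}\label{nuis}

Let $\theta=(\theta_1,\ldots,\theta_p)=(\psi,\lambda)$, with $\psi=\theta_1$ of interest. Indices $r,s,j,k$ range over $1,\ldots,p$, indices $a,b$ range over $2,\ldots,p$, and repeated indices are summed. Derivatives of $\ell$ are $U_r,U_{rs},\ldots$, with moments $\nu_{rsj}=E(U_{rsj})$, $\nu_{r,sj}=E(U_rU_{sj})$, $\nu_{r,s,j}=E(U_rU_sU_j)$, and so on. Let $(\nu^{ab})$ be the inverse of the matrix $(i_{ab})$ and let $\gamma_a=\nu^{ab}i_{1b}$. The efficient score $S=U_1-\gamma_aU_a$ is uncorrelated with every $U_a$. The adjustment of \citet{kss2017} is
\begin{equation}\label{defM}
\begin{gathered}
M=-\kappa_1+\kappa_3/(6\kappa_2)\,,\\
\kappa_1=-\tfrac12\nu^{ab}E\{S(U_{ab}+U_aU_b)\}\,,\qquad \kappa_2=E(S^2)\,,\qquad\kappa_3=E(S^3)\,.
\end{gathered}
\end{equation}
We treat (\ref{defM}) purely as a definition. Under an interest respecting reparameterization $\psi=\psi(\varphi)$, $\lambda=\lambda(\varphi,\chi)$, the chain rule gives
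\begin{equation}\label{transf}
(S,M,\kappa_2)\ \mapsto\ (\psi'S,\ \psi'M,\ \psi'^2\kappa_2)\,,
\end{equation}
as is checked in the Appendix.

\citet{kss2017} leave the meaning of a regular continuous model implicit. We use the following conditions, which are of the kind customary in justifying Edgeworth expansions for likelihood estimators \citep{bg1978}. They refer to a fixed ball around the true value, and bounds are uniform in $n$.
\begin{itemize}
\item[(a)] The first three Bartlett identities hold. The eigenvalues of $i/n$ are bounded away from zero. The functions $i_{rs}/n$, $\nu_{r,sj}/n$ and $\nu_{r,s,j}/n$ are bounded, with bounded continuous derivatives up to order two.
\item[(b)] The log likelihood has five continuous derivatives. With probability $1-O(\eps^3)$, those of order five are bounded throughout the ball by a constant times $n$. At the true value, those of order at most four have mean $O(n)$.
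\item[(c)] At the true value, the derivatives of order at most four, centred and multiplied by $\eps$, are linear forms in a vector $Z$ that satisfies (\ref{edge}).
\end{itemize}
Condition (c) expresses continuity. In random sampling, it holds when a basis for the centred derivatives from one observation has finite fifth moments and satisfies Cram\'er's condition. The probability bound in (b) then holds if the fifth derivatives from one observation have an envelope with finite fourth moment. In regression, each $Y_j$ above may collect a block of observations. The proof makes no use of independence or identical distribution.

Let $B(\theta)\in\mathbb{R}^p$ be any nonrandom adjustment that is bounded, with bounded continuous derivatives up to order two, and put $\bar B=B_1-\gamma_aB_a$. Our main result is the following. Under (a)--(c), for every sufficiently small $\delta>0$ and with probability $1-O(n^{-3/2})$, the equation $U+B=0$ has exactly one root $\theta^B=(\psi^B,\lambda^B)$ in the ellipsoid $\{\theta':(\theta'-\theta)^\T i(\theta)(\theta'-\theta)\le n\delta^2\}$, and
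\begin{equation}\label{main}
\P_\theta(\psi^B\le\psi)=\frac12+\phi(0)\,\frac{M-\bar B}{\kappa_2^{1/2}}+O(n^{-3/2})\,.
\end{equation}
The right-hand side is evaluated at the true $\theta$, and the definition of $\theta^B$ on the exceptional event is immaterial. In particular, (\ref{main}) applies to the solution of $U+B=0$ whenever this is unique.

The proof, given in the Appendix, also shows that $\theta^B$ is asymptotically $N\{\theta,i(\theta)^{-1}\}$, and that two adjustments $B$ and $C$ with $\bar B=\bar C$ give
\begin{equation}\label{equiv}
\psi^B-\psi^C=O_p(n^{-3/2})\,.
\end{equation}

Consider now the modified profile score $\tilde U_P(\psi)=(U_1+M)(\psi,\hat\lambda_\psi)$, where $\hat\lambda_\psi$ is the local solution of $U_a=0$ $(a=2,\ldots,p)$. Its zero $\tilde\psi_P$ is $\psi^B$ for $B=(M,0,\ldots,0)^\T$. This adjustment is admissible by (a) and has $\bar B=M$, so (\ref{main}) gives
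\begin{equation}\label{prof}
\P_\theta(\tilde\psi_P\le\psi)=1/2+O(n^{-3/2})\,.
\end{equation}
The Appendix shows that $\tilde U_P(\psi)$ and $\tilde\psi_P-\psi$ have the same sign outside the exceptional event. Hence also
\begin{equation}\label{profscore}
\P_\theta\{\tilde U_P(\psi)\le0\}=1/2+O(n^{-3/2})\,.
\end{equation}
Since $U_1=S$ at $(\psi,\hat\lambda_\psi)$, it follows from (\ref{transf}) that $\tilde\psi_P$ is equivariant under interest respecting reparameterizations.

\begin{example}
Normal variance. For a random sample from $N(\lambda,\psi)$, every derivative of $\ell$ is affine in $(\sum y_j,\sum y_j^2)$, and (a)--(c) hold with $d=2$. Here $\kappa_1=-1/(2\psi)$, $\kappa_2=n/(2\psi^2)$ and $\kappa_3=n/\psi^3$, so that $M=5/(6\psi)$. With $B=0$, formula (\ref{main}) says that maximum likelihood underestimates $\psi$ with probability $1/2+5/\{6(\pi n)^{1/2}\}+O(n^{-3/2})$. For $n=10$ the approximation is $0.649$, and the exact value is $\P(\chi^2_9\le10)\approx0.650$.
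\end{example}

\section{Median bias for a vector parameter}

Let $S_r$, $M_r$ and $\kappa_{2r}$ be the quantities of \S~\ref{nuis} when $\theta_r$ is the parameter of interest. The joint estimator $\tilde\theta$ of \citet{kss2017} solves
\begin{equation}\label{joint}
S_r(\theta)+M_r(\theta)=0\,,\qquad r=1,\ldots,p\,.
\end{equation}
Write $(S_1,\ldots,S_p)^\T=GU$. The matrix $Gi$ has entries $E(S_rU_s)$, so it is diagonal with entries $\kappa_{2r}$. Therefore $G$ is invertible, and (\ref{joint}) is the equation $U+B=0$ with $B=G^{-1}(M_1,\ldots,M_p)^\T$, which is admissible by (a). When $\theta_r$ is of interest, $\bar B=(GB)_r=M_r$. Thus (\ref{main}) gives at once
\begin{equation}\label{vector}
\P_\theta(\tilde\theta_r\le\theta_r)=1/2+O(n^{-3/2})\,,\qquad r=1,\ldots,p\,,
\end{equation}
which is their main result. Formula (\ref{main}) also gives a converse: an admissible $B$ achieves (\ref{vector}) only if it equals this adjustment up to $O(n^{-1})$.

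By (\ref{transf}), transforming each component of $\theta$ separately multiplies each equation in (\ref{joint}) by a nonzero factor, so $\tilde\theta$ is equivariant. By (\ref{equiv}), $\tilde\theta_r$ is within $O_p(n^{-3/2})$ of the profile estimator of $\theta_r$. The latter fact plays no part in our derivation of (\ref{vector}), and would not by itself imply it.

\begin{example}\label{ex2}
Normal variance (continued). Here $\tilde\psi_P$ is distributed as $\psi\chi^2_{n-1}/(n-5/3)$, whose density near $\psi$ is of order $n^{1/2}$. The estimator $\tilde\psi_P+n^{-3/2}$ is within $O_p(n^{-3/2})$ of $\tilde\psi_P$, but its probability of underestimation differs from $1/2$ by a term of exact order $n^{-1}$.
\end{example}

\section*{Appendix}

{\it Proof of (\ref{threshold})}. Below, $m$ denotes a sufficiently large constant. A point $(x,v)$ within distance $\eta\le1$ of the graph of $h$ has $x-h(v)=O\{\eta(1+|v|)^m\}$, so (\ref{edge}) applies to the set $\{x\le h(v)\}$. Split the integral at $x=0$.

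The half-space $x\le0$ contributes $1/2+\phi(0)E(X^3)/6$. Indeed, $q_2\phi_d$ is even with total integral zero, and the only Hermite polynomial in $q_1$ that survives integration over $v$ is $x^3-3x$.

For $x$ between $0$ and $h(v)$, we have $x=O\{\eps(1+|v|)^m\}$. Since $\phi(x)=\phi(0)+O(x^2)$, the integrand there is $\phi(0)\phi_{d-1}(v)[1+\eps q_1(0,v)+O\{\eps^2(1+|v|)^m\}]$, after enlarging $m$. The signed contribution of this region is therefore
$$
\phi(0)\,E\big[\eps h_1(N)+\eps^2\{h_2(N)+h_1(N)q_1(0,N)\}\big]+O(\eps^3)\,.
$$
The expression in braces is odd in $N$ and has mean zero.

\bigskip\noindent
{\it Proof of (\ref{transf})}. The nuisance scores undergo an invertible linear transformation, and $U_1$ becomes $\psi'U_1$ plus a linear combination of them. So the residual $S$ becomes $\psi'S$. By the chain rule, $\nu^{ab}(U_{ab}+U_aU_b)$ changes only by a linear combination of nuisance scores, which is uncorrelated with $S$. Hence $\kappa_1$, $\kappa_2$ and $\kappa_3$ are multiplied by $\psi'$, $\psi'^2$ and $\psi'^3$, respectively.

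\bigskip\noindent
{\it Proof of (\ref{main})}. First, we standardize. Put $c=(n/\kappa_2)^{1/2}$. Orthonormalizing the scores, nuisance components first, gives a matrix $L$ with $L^\T iL=nI$, first row $(c,0,\ldots,0)$ and first column $c(1,-\gamma_2,\ldots,-\gamma_p)^\T$, all at the true value $\theta$. By (a), $L$ and $L^{-1}$ are bounded. In the parameterization $\theta+L\omega$, the adjustment is $L^\T B$, with first entry $c\bar B$ at $\omega=0$. By (\ref{transf}), $M$ and $\kappa_2^{1/2}$ are multiplied by $c$ as well. We may thus assume that $\theta=0$ and $i(0)=nI$, so that $\bar B=B_1$ and $\kappa_2=n$. The $\eps U_r$ are now orthonormal linear forms in $Z$, so after an orthogonal transformation $Z_r=\eps U_r$ for $r\le p$. Write $Z=(X,V)$, where $X=Z_1$ is the standardized efficient score, and put $w=1+|Z|$.

We work on the event that $|Z|\le\log n$ and the bound in (b) holds. Its probability is $1-O(\eps^3)$, by (\ref{edge}) and (b), and all order symbols below are uniform on it. On this event, the Hessian of $\ell/n$ at zero is $-I+o(1)$ and the third derivatives of $\ell/n$ are bounded near zero. Hence, for small $\delta$ and large $n$, the map $\Gamma(\omega)=\omega+\{U(\omega)+B(\omega)\}/n$ has Jacobian of norm at most $1/2$ on $|\omega|\le\delta$. As $\Gamma(0)=O(\eps w)=o(1)$, it is a contraction of this ball. Its unique fixed point is the root $\theta^B=\eps t$, and $|t|\le2|\Gamma(0)|/\eps=O(w)$.

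Second, we solve the estimating equation for $X$. Let $H_{rs}=\eps(U_{rs}-\nu_{rs})$ and $H_{rsj}=\eps(U_{rsj}-\nu_{rsj})$, which are linear forms in $Z$, and let $\xi=(t,Z)$. Taylor expansion of $\eps(U_r+B_r)(\eps t)=0$ about zero gives
\begin{equation}\label{taylor}
t_r=Z_r+\eps f_r(\xi)+\eps^2g_r(\xi)+O(\eps^3w^4)\,,
\end{equation}
where
\begin{align*}
f_r&=B_r+H_{rs}t_s+\nu_{rsj}t_st_j/(2n)\,,\\
g_r&=(\partial B_r/\partial\omega_s)t_s+H_{rsj}t_st_j/2+\nu_{rsjk}t_st_jt_k/(6n)\,.
\end{align*}
As polynomials in $\xi$, $f_r$ is an even quadratic and $g_r$ is an odd cubic. Nothing else about $g_r$ is needed.

Let $\xi^0$ be obtained from $\xi$ by replacing $Z_1$ with $t_1$ and each $t_a$ with $Z_a$. It is a linear function of $(t_1,V)$. By (\ref{taylor}), $\xi-\xi^0=O(\eps w^2)$. Using (\ref{taylor}) again, $\xi-\xi^0=\eps F(\xi^0)+O(\eps^2w^3)$, where $F$ is even, its nonzero entries being $-f_1$ and the $f_a$. The equation with $r=1$ becomes
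$$
X=t_1-\eps f_1(\xi^0)-\eps^2(F^\T\nabla f_1+g_1)(\xi^0)+O(\eps^3w^4)\,.
$$
Let $h_1(V)$ and $h_2(V)$ be the values of $-f_1(\xi^0)$ and $-(F^\T\nabla f_1+g_1)(\xi^0)$ at $t_1=0$. Then $h_1$ is even and $h_2$ is odd. Setting $t_1=0$ in these two terms changes the right-hand side by $O(\eps w^2|t_1|)=o(1)t_1$. Also $X-t_1=o(1)$, so $w^4=O(1+|V|^4+t_1^4)$, and $\eps^3t_1^4=o(1)t_1$. Therefore
\begin{equation}\label{key}
X-\eps h_1(V)-\eps^2h_2(V)=\{1+o(1)\}\,t_1+O\{\eps^3(1+|V|^4)\}\,.
\end{equation}
Put $h_\pm(v)=\eps h_1(v)+\eps^2h_2(v)\pm K\eps^3(1+|v|^4)$, with $K$ a large constant. By (\ref{key}),
$$
X\le h_-(V)\quad\Longrightarrow\quad t_1\le0\quad\Longrightarrow\quad X\le h_+(V)\,.
$$
Formula (\ref{threshold}) gives the same approximation for both outer events. Hence $\P(t_1\le0)$ equals the right-hand side of (\ref{threshold}).

Third, we evaluate it. We have $E(X^3)=\eps\kappa_3/\kappa_2$ and
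$$
-h_1(V)=B_1+H_{1a}(0,V)Z_a+\nu_{1ab}Z_aZ_b/(2n)\,.
$$
Since $Z$ has identity covariance matrix, the coefficient of $Z_b$ in $H_{1a}$ is $E(H_{1a}Z_b)=\nu_{b,1a}/n$. Thus
$$
-Eh_1(N)=B_1+\frac{1}{2n}\sum_a(2\nu_{a,1a}+\nu_{1aa})
=B_1-\frac{1}{2n}\sum_a(\nu_{1,aa}+\nu_{1,a,a})=B_1+\kappa_1\,,
$$
by the Bartlett identity $\nu_{1aa}+\nu_{1,aa}+2\nu_{a,1a}+\nu_{1,a,a}=0$. We conclude that $\P(t_1\le0)=1/2+\eps\phi(0)(M-B_1)+O(\eps^3)$, which is (\ref{main}).

\bigskip\noindent
{\it Proof of (\ref{equiv})}. By (\ref{taylor}), $t_r=Z_r+O_p(\eps)$, which gives asymptotic normality. Hence $t_1=X+\eps f_1(Z_1,\ldots,Z_p,Z)+O_p(\eps^2)$. The adjustment enters $f_1$ only through the constant $c\bar B$, and $\psi^B-\psi=c\eps t_1$.

\bigskip\noindent
{\it Proof of (\ref{profscore})}. Take $B=(M,0,\ldots,0)^\T$ and use the coordinates and the event above. The nuisance components of $\Gamma$ form a contraction of the section $\omega_1=0$ of the ball. Its fixed point $\omega^0$ represents $(\psi,\hat\lambda_\psi)$, and $\Gamma(\omega^0)-\omega^0=(c\tilde U_P(\psi)/n,0,\ldots,0)^\T$. With $D=\eps t-\omega^0$, this vector also equals $D-\{\Gamma(\eps t)-\Gamma(\omega^0)\}$. Taking the inner product with $D$ gives $c\tilde U_P(\psi)\eps t_1/n\ge|D|^2/2$. So $\tilde U_P(\psi)$ and $t_1$ have the same strict sign if $D\ne0$, and both vanish if $D=0$. The result follows from (\ref{prof}).

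\end{document}
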